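# Superexponential Weight Space Decompositions of Multiobjective Flow Problems and the Worst Case of the Primal-Dual Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that a biobjective minimum cost flow problem with $n$ nodes and no parallel arcs can have $n^{n/4}2^{-O(n)}$ efficient extreme points. The classical examples have $2^{\Theta(n)}$. If the second objective involves a single arc, as when cost is traded against flow value, we prove a matching upper bound: with $m$ arcs, $n\le m\le n(n-1)$, the maximum is $(m/n)^{n/4}$ up to a factor $2^{O(n)}$. The same expression gives the worst-case number of phases of the Ford–Fulkerson primal-dual method. For $k$ arbitrary objectives, $2\le k\le n$, the maximum is $n^{\Theta(n)}$, with the constant in the exponent left open. We also treat networks with parallel arcs and networks without capacities.

**Keywords** Multiobjective linear programming · Primal-dual method · Minimum cost flow · Weight space decomposition

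## 1 Introduction

Network flow problems are among the most studied multiobjective linear programs, see the surveys [1, 2]. Solving one usually means finding its efficient (nondominated) extreme points in objective space, together with the weights for which each of them is optimal. For a fixed number of objectives this can be done in time polynomial in the input and the output [3]. The cost of the computation is therefore governed by the number of these points.

Ehrgott, Puerto and Rodríguez-Chía [4] extended the primal-dual simplex method to several objectives, with network problems as the intended application. Their algorithm builds a tree whose leaves decompose the weight space. They note that this tree may be exponentially large, because the number of efficient extreme points may be. This raises the question of how large the decomposition can be on a network with $n$ nodes.

The question is closely tied to the single objective primal-dual method of Ford and Fulkerson [5]. That method traces the minimum cost as a function of the flow value, one linear piece per phase. In doing so it solves a biobjective problem.

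The known lower bounds go back to Zadeh [6], whose networks double the number of phases with each new pair of nodes. Carstensen [7] and Ruhe [8] gave exponential lower bounds for parametric and multiobjective network problems, and Disser and Skutella [9] used the same nested structure to prove hardness results. These bounds are at most exponential in $n$, and we know of no larger one for networks without parallel arcs. Under random perturbation of the costs, the expected number of phases is polynomial [10].

Upper bounds come from counting paths, spanning trees or edge directions (see, e.g., [11]). On dense networks they have the form $n^{n}2^{O(n)}$. The known bounds therefore leave open whether the growth is exponential or of factorial type.

In this paper we show that it is of factorial type, and we find the exponent for the problem solved by the primal-dual method. Call a network *simple* if it has no parallel arcs. Call a biobjective problem a *single-arc problem* if its second objective has exactly one nonzero coefficient. Our results are as follows.

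- On simple networks with $n$ nodes and at most $m$ arcs, $n\le m\le n(n-1)$, the maximum number of efficient extreme points of a single-arc problem is $(m/n)^{n/4}$, up to a factor $2^{O(n)}$. So is the maximum number of phases of the Ford–Fulkerson method (Theorem 3.3). On dense networks this is $(n!)^{1/4}$, up to such a factor.
- For $k$ arbitrary objectives, $2\le k\le n$, the maximum on simple networks is $n^{\Theta(n)}$ (Corollary 3.1).
- With parallel arcs, the exponent of $m/n$ for single-arc problems becomes $n/2+O(1)$. For fixed $k$ it is at least $(1-1/k)n-2k$ (Theorem 5.1).
- On simple networks without capacities, and for fixed $k$, the maximum is only $2^{O(n)}$ (Theorem 5.2).

Our lower bound keeps Zadeh's nesting of stages. Each stage offers many choices instead of two, as in the deformed products of Amenta and Ziegler [12]. The new ingredient is that the stages draw their choices from shared pools of nodes, so that a stage costs only four nodes. The upper bound starts from the monotonicity of distance labels, a familiar tool [10, 13]. It shows that an augmenting path can be recovered from an unordered quarter of its arcs and $O(n)$ further bits.

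## 2 Multiobjective Network Flow Problems

A network has a set $V$ of $n\ge2$ nodes and a set $E$ of at most $m$ arcs, without loops. We always take $m\ge n$. The network is simple if no two arcs have the same tail and the same head. We consider the problem

$$
\text{(MOFP)}\qquad \min\ \big((c^1)^Tx,\dots,(c^k)^Tx\big)\quad\text{s.t.}\quad Ax=b,\quad 0\le x\le\gamma ,
$$

where $(Ax)_w$ is the outflow minus the inflow at node $w$. We assume feasibility. The capacities $\gamma_e$ are positive, and they are finite except in Theorem 5.2.

Let $Y$ be the set of objective vectors of feasible flows. The *efficient extreme points* are the vertices of $Y+\mathbb R^k_{\ge0}$. Let P($\lambda$) be the single objective problem with cost vector $\sum_a\lambda_ac^a$. A point of $Y$ is an efficient extreme point if and only if it is optimal for P($\lambda$) on a nonempty open set of weights $\lambda>0$. On such a set it is the only optimal objective vector. Thus these points correspond to the full-dimensional cells of the weight space decomposition.

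Given a cost vector $c$ and a *potential* $u\in\mathbb R^V$, the reduced cost of an arc $e=(w,w')$ is $\bar c_e=c_e+u(w)-u(w')$. The arc is *tight* if $\bar c_e=0$. For every $x$ we have

$$
c^Tx=\bar c^{\,T}x-u^TAx. \tag{1}
$$

We call $x$ and $u$ *complementary* if $x_e=0$ whenever $\bar c_e>0$, and $x_e=\gamma_e$ whenever $\bar c_e<0$.

**Theorem 2.1** *A feasible flow has minimum cost if and only if it is complementary to some potential. Such a potential is complementary to every flow of minimum cost. It can be chosen so that the tight arcs contain a maximal forest of the network.*

This is standard, see [14]. We will also use the estimate

$$
\sum_{0\le h\le\rho}\binom mh\le\Big(\frac mn\Big)^{\rho}\Big(1+\frac nm\Big)^m\le3^n\Big(\frac mn\Big)^{\rho}. \tag{2}
$$

The usual count of bases gives the following bound.

**Proposition 2.1** *MOFP has at most $(3m/n)^n(m+1)^{k-1}$ efficient extreme points.*

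*Proof* Fix a maximal forest $T$. For each objective choose a potential that makes $T$ tight. Each arc $e$ then has a vector $r_e\in\mathbb R^k$ of reduced costs. The hyperplanes $\lambda^Tr_e=0$ with $r_e\ne0$ cut the simplex of weights into at most $(m+1)^{k-1}$ open cells.

Each efficient extreme point is the only optimal objective vector for some $\lambda$ that avoids these hyperplanes for all $T$. Choose $T$ for this $\lambda$ by Theorem 2.1. The cell of $\lambda$ determines $x_e$ whenever $r_e\neq0$. By (1), it therefore determines the objective vector. Finally, (2) bounds the number of forests by $(3m/n)^n$. □

Now consider a single-arc problem whose second objective involves the arc $e_0=(t,s)$. Delete $e_0$, and write $c$ for the first cost vector on the remaining network. On that network define

$$
\varphi(v)=\min\{c^Tx:\ Ax=b+v(\mathbf 1_s-\mathbf 1_t),\ 0\le x\le\gamma\}. \tag{3}
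$$

We call $v$ the *value* of $x$. The function $\varphi$ is convex and piecewise linear on a compact interval. A *piece* is a maximal interval of positive length on which it is affine.

**Lemma 2.1** *If $\varphi$ has $N$ pieces, the single-arc problem has at most $N+1$ efficient extreme points. If $e_0$ has costs $(0,-1)$ and $[0,\gamma_{e_0}]$ contains the domain of $\varphi$, the problem has at least as many efficient extreme points as $\varphi$ has pieces of positive slope.*

*Proof* For $\lambda>0$, solving P($\lambda$) amounts to minimizing $\varphi(v)$ plus a linear function of $v=x_{e_0}$ over an interval. Different values $v$ give different objective vectors. A unique minimizer is a breakpoint or an end of the interval, which proves the first claim.

For the second claim, take a piece of slope $\theta>0$. Its right end is the unique minimizer of $\varphi(v)-\theta'v$ for all $\theta'$ slightly larger than $\theta$. □

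**Lemma 2.2** *Let $x$ be feasible in (3) and complementary to $u$. If $0<x_e<\gamma_e$ on all arcs of a directed path from $s$ to $t$, then $\varphi$ has a piece of slope $u(t)-u(s)$.*

*Proof* The path is tight, so its cost is $u(t)-u(s)$. Adding or removing a small amount of flow along it preserves complementarity, and hence optimality for the new value. □

Suppose that $b=0$ and $c\ge0$. The Ford–Fulkerson primal-dual method starts from the zero flow. In each *phase* it sends as much flow as possible along shortest residual paths from $s$ to $t$, and it stops at a maximum flow. Each phase traverses exactly one piece of $\varphi$ restricted to $v\ge0$, see [5, 14].

## 3 Worst Case of the Primal-Dual Method

We first construct networks in which $\varphi$ has many pieces. By Lemma 2.2, it suffices to write down one complementary pair for each of many different slopes.

**Construction 3.1** Let $L\ge B\ge2$ be integers. Put $R=4L$ and $\sigma_j=R^{L+1-j}$. For $i,j\in\{1,\dots,L\}$ write $i\sim j$ if $i\equiv j \pmod B$. Let $h_j$ be the number of $l<j$ with $l\sim j$.

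The nodes are $s_0,\dots,s_L$, $t_0,\dots,t_L$ and the *pool nodes* $p_1,\dots,p_L$, $q_1,\dots,q_L$. We set $s=s_0$, $t=t_0$ and $b=0$. For $j=1,\dots,L$, *stage* $j$ has six arcs for each $i\sim j$, all of capacity $\sigma_j$:

| Arc | Mirror arc | Cost of each |
|---|---|---|
| $(s_{j-1},p_i)$ | $(q_i,t_{j-1})$ | $i\sigma_j$ |
| $(p_i,t_{j-1})$ | $(s_{j-1},q_i)$ | $(i+1)\sigma_j$ |
| $(p_i,s_j)$ | $(t_j,q_i)$ | $0$ |

In addition, for $j=1,\dots,L$ there is an arc $(s_j,t_j)$ of cost $2$ and capacity $h_j\sigma_j+2$.

The network has $4L+2$ nodes and at most $6L\lceil L/B\rceil+L$ arcs. Consecutive stages use different pool nodes, so any two nodes are joined by at most one arc. All data are nonnegative integers with $O(L\log L)$ bits. The *mirror map* exchanges $s_j$ with $t_j$ and $p_i$ with $q_i$, and reverses every arc. It preserves costs and capacities.

Call a permutation $\tau$ of $\{1,\dots,L\}$ *admissible* if $\tau(j)\sim j$ for all $j$. Fix such a permutation and define

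$$
d_L=1,\qquad d_{j-1}=d_j+\tau(j)\sigma_j\quad(j=L,\dots,1).
$$

Then

$$
d_0>d_1>\dots>d_L\qquad\text{and}\qquad 2d_j<\sigma_j\quad(j=1,\dots,L). \tag{4}
$$

Indeed, $2d_L<\sigma_L$, and $2d_j<\sigma_j$ implies $d_{j-1}<(L+\tfrac12)\sigma_j<\sigma_{j-1}/2$. Define a potential by

$$
u(s_j)=-d_j,\quad u(t_j)=d_j\quad(0\le j\le L),
$$

$$
u(p_{\tau(l)})=-d_l,\quad u(q_{\tau(l)})=d_l\quad(1\le l\le L).
$$

An arc and its mirror have the same reduced cost.

**Lemma 3.1** *The arc $(s_j,t_j)$ has negative reduced cost for $j<L$ and is tight for $j=L$. For $l\sim j$ and $i=\tau(l)$, the reduced costs in stage $j$ have the following signs.*

| Case | $(s_{j-1},p_i)$ | $(p_i,t_{j-1})$ | $(p_i,s_j)$ |
|---|:-:|:-:|:-:|
| $l=j$ | $0$ | $+$ | $0$ |
| $l>j$ and $i<\tau(j)$ | $-$ | $-$ | $+$ |
| $l>j$ and $i>\tau(j)$ | $+$ | $+$ | $+$ |
| $l<j$ | $+$ | $-$ | $-$ |

*Proof* The reduced cost of $(s_j,t_j)$ is $2-2d_j$. The other three are, in order,

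$$
(i-\tau(j))\sigma_j-d_j+d_l,\qquad (i+1-\tau(j))\sigma_j-d_j-d_l,\qquad d_j-d_l .
$$

If $l\ge j$, then $0<d_l\le d_j<\sigma_j/2$, with $d_l=d_j$ only for $l=j$. This gives the first three rows.

If $l<j$, then $l\le j-2$ because $B\ge2$. Hence $d_l\ge d_{j-2}>\sigma_{j-1}=4L\sigma_j$, and the term $d_l$ decides all three signs. □

The tight arcs therefore form the directed path

$$
s_0,\ p_{\tau(1)},\ s_1,\ \dots,\ p_{\tau(L)},\ s_L,\ t_L,\ q_{\tau(L)},\ \dots,\ t_1,\ q_{\tau(1)},\ t_0. \tag{5}
$$

**Lemma 3.2** *There is a flow that is feasible in (3) for some value, is complementary to $u$, and lies strictly between its bounds on the path (5).*

*Proof* Saturate the arcs of negative reduced cost and leave those of positive reduced cost empty. Send $h_L\sigma_L+1$ units on $(s_L,t_L)$. Send $g_j$ units on $(s_{j-1},p_{\tau(j)})$ and $f_j$ units on $(p_{\tau(j)},s_j)$, and the same amounts on their mirrors. By symmetry, it suffices to choose $f_j$ and $g_j$ so that flow is conserved at $p_1,\dots,p_L$ and $s_1,\dots,s_L$.

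Consider the node $p_{\tau(j)}$. By Lemma 3.1, a stage $l<j$ with $l\sim j$ either sends $\sigma_l$ units both into and out of this node, or sends nothing. A stage $l>j$ with $l\sim j$ takes $2\sigma_l$ units out. Conservation thus reads

$$
g_j=f_j+2\sum_{l>j,\ l\sim j}\sigma_l. \tag{6}
$$

Let $z_j$ be the number of $l>j$ with $l\sim j$ and $\tau(l)<\tau(j)$. For $2\le j\le L$, the node $s_{j-1}$ receives $f_{j-1}+h_{j-1}\sigma_{j-1}$ units. It sends

- $h_{j-1}\sigma_{j-1}+2$ units to $t_{j-1}$,
- $g_j+z_j\sigma_j$ units to the nodes $p_i$,
- $(z_j+h_j)\sigma_j$ units to the nodes $q_i$.

The node $s_L$ receives $f_L+h_L\sigma_L$ units. Conservation at $s_1,\dots,s_L$ therefore reads

$$
f_L=1,\qquad f_{j-1}=2+g_j+(2z_j+h_j)\sigma_j\quad(j=L,\dots,2). \tag{7}
$$

Equations (6) and (7) define positive numbers $f_j$ and $g_j$ recursively.

It remains to check the capacities. We have $f_L\le\sigma_L/2$. If $f_j\le\sigma_j/2$, then $R\ge8$ gives

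$$
g_j\le\frac{\sigma_j}2+\frac{2\sigma_j}{R-1}<\sigma_j .
$$

Since $z_j+h_j\le L-1$, it follows for $j\ge2$ that $f_{j-1}\le2+(2L-1)\sigma_j\le\sigma_{j-1}/2$. By induction, $f_j$ and $g_j$ lie in $(0,\sigma_j)$ for all $j$. □

**Theorem 3.1** *In Construction 3.1, the function $\varphi$ has at least $(L/(3B))^L$ pieces of positive slope.*

*Proof* By Lemmas 2.2 and 3.2, each admissible $\tau$ gives a piece of slope

$$
2d_0=2+2\sum_{j=1}^L\tau(j)R^{L+1-j}.
$$

These slopes are distinct, since the numbers $\tau(j)$ are digits of $d_0$ in base $R$.

Let $K_1,\dots,K_B$ be the sizes of the residue classes. The number of admissible permutations is

$$
\prod_rK_r!\ \ge\ \prod_r(K_r/3)^{K_r}\ \ge\ (L/(3B))^L,
$$

where the last step uses the convexity of $K\log K$. □

We now turn to the upper bound. Take any instance of (3), with arbitrary costs and supplies, and let $\varphi$ have $N\ge1$ pieces. From here on, paths and cycles may traverse arcs in either direction, and a backward arc contributes $-c_e$ to the cost. Paths do not repeat nodes.

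We may assume that

$$
\text{no cycle has cost zero, and the capacities are pairwise distinct.} \tag{8}
$$

To see this, surround the $N-1$ breakpoints $v$ by disjoint intervals $[v-\varepsilon,v+\varepsilon]$ in the domain. Each satisfies $\varphi(v-\varepsilon)+\varphi(v+\varepsilon)>2\varphi(v)$. By continuity of the optimal value, these inequalities survive a small change of the costs and a small increase of the capacities. Such a perturbation achieves (8) and does not decrease $N$.

Let the pieces be $[v_{i-1},v_i]$, with slopes $\theta_1<\dots<\theta_N$. Let $x^i$ be an optimal flow of value $v_i$.

**Lemma 3.3** *There are potentials $u^1,\dots,u^N$ with the following properties.*

(i) *$u^i(s)=0$, $u^i(t)=\theta_i$, and $u^i$ is complementary to $x^{i-1}$ and $x^i$.*

(ii) *For each node $w$, the difference $u^i(w)-u^i(s)$ is nondecreasing in $i$, and $u^i(w)-u^i(t)$ is nonincreasing in $i$.*

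(iii) *The arcs that are tight for $u^i$ form a forest $F_i$. It contains a path $P_i$ from $s$ to $t$, and $x^i$ arises from $x^{i-1}$ by sending $v_i-v_{i-1}$ units along $P_i$. The paths $P_1,\dots,P_N$ are distinct.*

*Proof* Both $x^{i-1}$ and $x^i$ minimize $c^Tx-\theta_iv$ when $v$ is a free variable. Linear programming duality gives a potential satisfying (i). Moreover, (1) shows that a potential with $u(t)-u(s)=\theta_i$ that is complementary to one of these two flows is also complementary to the other.

Suppose that $u^i$ has been chosen, and let $u'$ satisfy (i) for $i+1$. Put, componentwise,

$$
u^{i+1}=\min\{\max\{u',u^i\},\ u^i+\theta_{i+1}-\theta_i\}.
$$

The potentials complementary to $x^i$ are described by bounds on differences $u(w')-u(w)$. They are therefore closed under maxima, minima and the addition of constants. So $u^{i+1}$ is complementary to $x^i$. It has the required values at $s$ and $t$, and hence satisfies (i). The inequalities $0\le u^{i+1}-u^i\le\theta_{i+1}-\theta_i$ give (ii).

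A cycle of tight arcs would have cost zero, so $F_i$ is a forest. The difference $x^i-x^{i-1}$ is supported on $F_i$ and is conserved at all nodes except $s$ and $t$. It is thus a flow along a single path $P_i$. This path has cost $\theta_i$, so the paths are distinct. □

A *branch* is a path that starts at $s$ or at $t$, and this node is its *root*. A branch may have no arcs. We write $Qe$ for a branch obtained by appending the arc $e$ to the branch $Q$. The *lifetime* of $Q$ is

$$
I(Q)=\{i\in\{1,\dots,N\}:\ \text{all arcs of }Q\text{ lie in }F_i\}.
$$

**Lemma 3.4** *Every lifetime is an interval of integers, possibly empty.*

*Proof* Let $r$ be the root of $Q$. Then $i\in I(Q)$ if and only if, for each node $w$ of $Q$, the difference $u^i(w)-u^i(r)$ equals the cost of $Q$ from $r$ to $w$. By Lemma 3.3(ii), each of these conditions defines an interval. □

Suppose that $I(Qe)\neq\emptyset$. We call $e$ *interior* after $Q$ if $I(Qe)$ contains neither the smallest nor the largest element of $I(Q)$. An arc of a branch is interior if it is interior after the part of the branch that precedes it.

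**Lemma 3.5** *Along a branch with nonempty lifetime, the interior arcs appear in order of strictly decreasing capacity.*

*Proof* Define the *load* of a branch $Q$ as the sum of $v_i-v_{i-1}$ over those $i$ for which $P_i$, read from the root of $Q$, begins with $Q$. Extending a branch cannot increase its load. By (8), it suffices to show that $Qe$ has load $\gamma_e$ whenever $e$ is interior after $Q$.

Let $I(Qe)=\{\alpha,\dots,\beta\}$, so that $\alpha-1$ and $\beta+1$ lie in $I(Q)$. Measure potentials relative to the root. On $I(Q)$ the potential of the last node of $Q$ is constant, while that of the other end of $e$ is monotone. Hence the reduced cost of $e$ is monotone on $I(Q)$. It vanishes exactly on $I(Qe)$, so it has opposite signs at $\alpha-1$ and $\beta+1$. By Lemma 3.3(i), one of $x_e^{\alpha-1}$ and $x_e^\beta$ is $0$ and the other is $\gamma_e$.

For $\alpha\le i\le\beta$, the forest $F_i$ contains both $Qe$ and $P_i$. Thus $P_i$ uses $e$ if and only if, read from the root, it begins with $Qe$. All changes of $x_e$ in these steps therefore have the same sign. No other step contributes to the load of $Qe$. So the load is $|x_e^\beta-x_e^{\alpha-1}|=\gamma_e$. □

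Interior arcs can thus be specified as a set, without their order. The next lemma will specify other arcs by small integers.

For a branch $Q$ and an index $j$, consider all arcs $e$ such that $Qe$ is a branch with $j\in I(Qe)$. The *forward list* of $(Q,j)$ orders them by decreasing $\max I(Qe)$. The *backward list* orders them by increasing $\min I(Qe)$. Ties are broken by a fixed numbering of the arcs.

**Lemma 3.6** *Let $i,j\in I(Qe)$ and let $w$ be the last node of $Q$. In one of the two lists of $(Q,j)$, the position of $e$ is at most the degree of $w$ in $F_i$.*

*Proof* Suppose that $j\le i$. If $e'$ precedes $e$ in the forward list, then $I(Qe')$ contains $j$ and an index at least $i$. By Lemma 3.4 it contains $i$. So $e$ and all its predecessors are arcs of $F_i$ at $w$. If $j>i$, the same argument applies to the backward list. □

**Theorem 3.2** *The function $\varphi$ has at most $624^n(m/n)^{n/2}$ pieces. If the network is simple, it has at most $624^n(m/n)^{n/4+3}$ pieces.*

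*Proof* We give each path $P_i$ a code from which it can be recovered, and then count the codes. The decoder knows the network and all the forests $F_1,\dots,F_N$, but not the index $i$. We proceed in three steps.

(i) *The form of a code.* The decoder keeps one branch at $s$ and one at $t$, both initially without arcs. It extends them along $P_i$, one arc at a time, until they meet.

A code contains a set of *recorded* arcs for each of the two sides. Only interior arcs of the branch on that side will be recorded. By Lemma 3.5, the decoder finds their order by sorting the capacities.

The code also contains a sequence of instructions. Each instruction names a side, whose current branch we call $Q$, and has one of three forms.

- *Take.* Append the next unused recorded arc of this side.
- *Look up.* Let $j$ be a specified end of the lifetime of a specified one of the two current branches. Append the arc at a specified position in a specified list of $(Q,j)$.
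- *Link* (simple networks only). Select a specified end node of the next unused recorded arc of this side. Append a specified one of the at most two arcs that join this node to the last node of $Q$.

Apart from the positions, there are at most $2(1+8+4)=26$ different instructions. In every look-up we will use the list given by Lemma 3.6.

Any single arc $e$ of $P_i$ can be appended to the current branch $Q$ with at most one recorded arc. If $e$ is interior, record it and take it. Otherwise $I(Qe)$ contains an end of $I(Q)$, and $e$ can be looked up. We call this a *basic step*.

(ii) *Few arcs need to be recorded.* Put $\ell=2$ for the bound on simple networks and $\ell=1$ for the general bound. While at least $2\ell$ arcs of $P_i$ are missing, perform the following *round*.

Consider the two branches obtained by extending each side by its next $\ell$ arcs. Name them $Q'$ and $Q''$ so that $\min I(Q')\ge\min I(Q'')$.

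First build $Q'$. If $\ell=1$, use a basic step. If $\ell=2$, let $e_1,e_2$ be the new arcs of $Q'$ and distinguish two cases.

- If $e_2$ is interior, record only $e_2$. Append $e_1$ by a link instruction and then take $e_2$.
- If $e_2$ is not interior, use two basic steps. The second one records nothing.

In every case at most one arc is recorded.

Now put $j=\min I(Q')$. Both lifetimes contain $i$, so $\min I(Q'')\le j\le i$. By Lemma 3.4, $j$ lies in $I(Q'')$, and hence in the lifetime of every initial part of $Q''$. All new arcs of $Q''$ can therefore be looked up. This completes the round.

Fewer than $2\ell$ arcs remain after the last round, and we append them by basic steps. Since $P_i$ has at most $n-1$ arcs, at most $\rho$ arcs are recorded in total, where $\rho=n/2$ for $\ell=1$ and $\rho=n/4+3$ for $\ell=2$.

(iii) *The number of codes.* By (2), there are at most $3^n(m/n)^\rho$ choices for the recorded arcs. There are at most $2^n$ ways to assign them to the sides, and at most $26^n$ instruction sequences without positions.

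Each node of $P_i$ serves at most once as the node at which an arc is appended. By Lemma 3.6, the sum of all positions is therefore at most the sum of the degrees in the single forest $F_i$. This sum is less than $2n$. There are at most $4^n$ sequences of positive integers with sum less than $2n$.

The paths $P_i$ are distinct, so $N\le(3\cdot2\cdot26\cdot4)^n(m/n)^\rho$. □

We can now state the main result.

**Theorem 3.3** *There is an absolute constant $\Gamma$ with the following property. Let $n\ge2$ and $n\le m\le n(n-1)$, and consider simple networks with $n$ nodes and at most $m$ arcs. Then each of the quantities*

(a) *the maximum number of efficient extreme points of a single-arc biobjective flow problem,*

(b) *the maximum number of phases of the Ford–Fulkerson primal-dual method with nonnegative costs,*

*lies between $\Gamma^{-n}(m/n)^{n/4}$ and $\Gamma^{n}(m/n)^{n/4}$. The lower bounds hold with integer data of $O(n\log n)$ bits each.*

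*Proof* The upper bounds follow from Theorem 3.2 and Lemma 2.1, since $(m/n)^3\le n^3$.

For the lower bounds let $L=\lfloor(n-2)/4\rfloor$. If $n<10$ or $m<14L$, then $m/n$ is bounded and the claim is trivial for large $\Gamma$. Otherwise put

$$
B=\max\{2,\lceil14L^2/m\rceil\}.
$$

Then $2\le B\le L$, $B\le3n^2/m$ and $L\ge n/8$.

Take Construction 3.1 and add isolated nodes to reach $n$ nodes. No arc enters $s$, so all flow values are nonnegative. For (a), add the arc $e_0=(t,s)$ with costs $(0,-1)$ and capacity equal to the sum of all other capacities. The network remains simple, and its number of arcs is at most

$$
6L\lceil L/B\rceil+L+1\le14L^2/B\le m .
$$

By Theorem 3.1, the number of pieces of positive slope is at least

$$
\Big(\frac m{72n}\Big)^L\ge72^{-n/4}\Big(\frac mn\Big)^{(n-5)/4}\ge72^{-n/4}\,n^{-5/4}\Big(\frac mn\Big)^{n/4}.
$$

This proves (b), and (a) follows from Lemma 2.1. □

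**Corollary 3.1** *Let $2\le k\le n$. The maximum number of efficient extreme points of MOFP on simple networks with $n$ nodes is at least $n^{n/4}2^{-O(n)}$ and at most $(3n)^nn^{2k-2}$. In particular, it is $n^{\Theta(n)}$.*

*Proof* Take $m=n(n-1)$. Repeating the second objective does not change the number of efficient extreme points, so Theorem 3.3 gives the lower bound. Proposition 2.1 gives the upper bound. □

Each leaf of the tree built by the algorithm of [4] supplies one flow, and every efficient extreme point needs such a flow. On the networks of Theorem 3.3 with $m=n(n-1)$, that tree therefore has at least $n^{n/4}2^{-O(n)}$ leaves, however the restricted problems are solved. The same lower bound holds for the number of pivots of a parametric simplex method.

## 4 Illustrative Example

We illustrate Construction 3.1 with $L=4$ and $B=2$. The network has 18 nodes and 52 arcs. Here

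$$
(\sigma_1,\dots,\sigma_4)=(65536,\,4096,\,256,\,16),\qquad (h_1,\dots,h_4)=(0,0,1,1).
$$

Stages 1 and 3 share the pool nodes with odd index, and stages 2 and 4 share those with even index. There are four admissible permutations.

Take $\tau=(1,4,3,2)$. Then

$$
(d_0,\dots,d_4)=(82721,\,17185,\,801,\,33,\,1),\qquad (z_1,\dots,z_4)=(0,1,0,0).
$$

The tight path begins $s_0,p_1,s_1,p_4,s_2,p_3,s_3,p_2,s_4$. By (6) and (7), these eight arcs carry

$$
9015,\quad 8503,\quad 309,\quad 277,\quad 19,\quad 19,\quad 1,\quad 1
$$

units, in this order.

The node $p_2$ shows how stages share a node. Stage 2 sends 4096 units through it on the saturated arcs $(s_1,p_2)$ and $(p_2,t_1)$. These amounts cancel. Neither arc is tight, so stage 4 is free to place $p_2$ on the tight path.

Table 1 lists, for each admissible permutation, the slope and the flow value $g_1+2z_1\sigma_1$ obtained in Lemma 3.2. They increase together, as the convexity of $\varphi$ requires.

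**Table 1** Pieces certified by the admissible permutations

| $\tau$ | Flow value | Slope $2d_0$ |
|---|--:|--:|
| $(1,2,3,4)$ | 823 | 149122 |
| $(1,4,3,2)$ | 9015 | 165442 |
| $(3,2,1,4)$ | 131895 | 410242 |
| $(3,4,1,2)$ | 140087 | 426562 |

These are only the pieces that our proof certifies. With $L=2K$ and $B=2$, the same construction certifies $(K!)^2$ pieces on $8K+2$ nodes.

## 5 Special Cases

We first allow parallel arcs, which arise when arc costs are convex and piecewise linear. Pool nodes are then unnecessary, and additional objectives improve our lower bound.

**Theorem 5.1** *Let $k\ge2$ and $m\ge n\ge2$. If parallel arcs are allowed, some instance of MOFP with $n$ nodes and at most $m$ arcs has at least*

$$
(2k)^{-n}\,(m/n)^{(1-1/k)n-2k}
$$

*efficient extreme points. Each objective other than the first involves only one arc.*

*Proof* Put $L=\lfloor(n-1)/k\rfloor-1$ and $K=\lfloor m/(kn)\rfloor$. If $L<1$ or $K<1$, the stated bound is at most 1. Otherwise let $R=2kK$ and $\sigma_j=R^{L+1-j}$ for $0\le j\le L$. Let $S$ be a most frequent coordinate sum on $\{0,\dots,K-1\}^k$, and let $D$ be the set of vectors with that sum. Then $|D|\ge K^{k-1}/k$.

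Take a node $r$ and nodes $w_{a,j}$ for $1\le a\le k$ and $0\le j\le L$. For $j\ge1$, for all $a,a'$, and for $0\le i<K$, add an arc with label $i$ from $w_{a,j-1}$ to $w_{a',j}$. Its capacity is $\sigma_j$. Its first cost is $i\sigma_j$ if $a=a'$, and $(i+\frac12)\sigma_j$ otherwise.

Each node $w_{a,j}$ with $j\ge1$ demands $S\sigma_j$ units, and $r$ supplies the total demand. Add arcs $(r,w_{a,0})$ whose capacities exceed this total. Their first cost is $\sigma_0$ for $a=1$ and zero otherwise. For $a\ge2$, objective $a$ is the flow on $(r,w_{a,0})$. There are $k(L+1)+1\le n$ nodes and $k^2KL+k\le m$ arcs, and we add isolated nodes as needed.

Fix $i^1,\dots,i^L\in D$ and put

$$
d_{a,j}=\sum_{l>j}i^l_a\sigma_l,\qquad u(w_{a,j})=-d_{a,j},\qquad u(r)=-d_{1,0}-\sigma_0 .
$$

We have $0\le d_{a,j}\le\frac{K-1}{R-1}\sigma_j<\frac{\sigma_j}{2k}$. Choose the positive weights $\lambda_1=1$ and $\lambda_a=\sigma_0+d_{1,0}-d_{a,0}$ for $a\ge2$. Then all arcs leaving $r$ are tight in P($\lambda$).

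The arc with label $i$ from $w_{a,j-1}$ to $w_{a',j}$ has reduced cost

$$
(i-i^j_a)\sigma_j\quad\text{if }a=a',\qquad (i-i_a^j+\tfrac12)\sigma_j+d_{a',j}-d_{a,j}\quad\text{if }a\ne a'.
$$

This is negative exactly when $i<i_a^j$. It is zero exactly when $a=a'$ and $i=i_a^j$.

Saturate the arcs of negative reduced cost. They deliver exactly $S\sigma_j$ units to each $w_{a',j}$, and they take $k\,i^j_a\sigma_j$ units out of $w_{a,j-1}$. Send $k\,d_{a,j}$ units on the tight arc that enters $w_{a,j}$, and leave all other arcs empty. This flow is feasible and complementary to $u$.

The tight arcs form a tree that spans all nonisolated nodes, and all other reduced costs are nonzero. Hence the flow stays optimal for all weights near $\lambda$ and gives an efficient extreme point. For $a\ge2$, its $a$th objective value is $k\,d_{a,0}$, which determines $i_a^1,\dots,i_a^L$. The sum $S$ then determines the remaining digits. Different sequences therefore give different points.

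There are at least $(K^{k-1}/k)^L$ sequences. The claim follows from $K\ge m/(2kn)$ and $n/k-2\le L\le n/k$. □

For $k=2$ this is a single-arc problem. Theorem 3.2 then shows that the exponent $n/2$ is exact up to an additive constant. For three objectives the lower bound has exponent $2n/3-6$. As $k$ grows, the coefficient of $n$ approaches the coefficient 1 in Proposition 2.1.

Next we show that capacities are essential for superexponential growth on simple networks. The proof adapts the divide-and-conquer argument used by Gusfield [15] for shortest paths and by Hrubeš and Yehudayoff [16] for assignments.

**Theorem 5.2** *Let $k$ be fixed. On a simple network with $n$ nodes and no upper bounds on the flows, MOFP has at most $2^{O(n)}$ efficient extreme points. This includes transportation and transshipment problems with arbitrary supplies.*

*Proof* Call a set of feasible flows a *cover* if it contains an optimal solution of P($\lambda$) whenever one exists. Let $M(n)$ be the least number such that every feasible problem of this kind with at most $n$ nodes has a cover of at most that size. It is finite, because the feasible flows supported on forests form a cover. It also bounds the number of efficient extreme points.

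A *split* of a problem on a node set $W$, $|W|\ge3$, is a pair of sets $W_1,W_2$ such that

$$
W_1\cup W_2=W,\qquad |W_1\cap W_2|=1,\qquad |W_a|-1\le\tfrac23(|W|-1)\quad(a=1,2).
$$

It defines two problems on the induced networks. Supplies are inherited, except that the common node receives the supply that balances each part. The sum of feasible flows of the two parts is feasible for the whole problem.

Every tree with at least two edges is the union of two subtrees that share exactly one node and have at most two thirds of the edges each. This follows by grouping the branches at a centroid. Apply this to any tree on $W$ that contains the support of an optimal forest solution, using auxiliary edges if necessary. For the resulting split, that solution is a sum of optimal forest solutions of the two parts.

Choose $h$ with $(2/3)^h\le1/(8k)$. Split recursively to depth $h$, leaving parts with at most two nodes intact. There are at most $3^{2^hn}$ ways to do so. Each yields at most $2^h$ parts with at most $2+n/(8k)$ nodes. For $n\ge16k$, the parts thus have at most $n'=\lfloor n/(4k)\rfloor$ nodes.

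Fix a decomposition whose parts are feasible, and take a smallest cover of each part. Comparing the members of each cover in pairs gives at most $H=2^hM(n')^2$ linear forms in $\lambda$. These forms have at most $(2H+1)^k$ sign patterns. Each pattern determines a best member of every cover, and we add these members.

Taken over all decompositions and patterns, these sums form a cover of the original problem. Hence

$$
\log M(n)\le C_kn+2k\log M(n')\qquad(n\ge16k)
$$

for a constant $C_k$. Since $2kn'\le n/2$, induction gives $\log M(n)=O(n)$. □

## 6 Concluding Remarks

We have shown that the weight space decomposition of a capacitated flow problem on a simple network can be superexponential in the number of nodes, already with two objectives. For the trade-off between cost and flow value, and hence for the Ford–Fulkerson primal-dual method, the worst case is $(m/n)^{n/4}$ up to a factor $2^{O(n)}$. The gain over the classical examples concerns networks in which $m/n$ is unbounded. For $m=O(n)$, the growth remains exponential.

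The proof of Theorem 3.2 explains the exponent as the result of two savings. The two ends of an augmenting path can be built together, and in each round only one of them has to be specified. In a simple network, moreover, it suffices to record every second arc of that end, because the capacities reveal the order of the recorded arcs. Parallel arcs remove the second saving, and the exponent doubles.

We have not found the exact exponent when the second objective is arbitrary. For fixed $k$ on simple networks, the coefficient of $n\log n$ in the logarithm of the maximum lies between $1/4$ and $1$. Our upper bound argument uses the monotonicity in Lemma 3.3(ii), which is not available in that generality. Theorem 5.2 shows that the assignment problems tested in [4] cannot exhibit superexponential growth with a fixed number of objectives, but it does not determine their worst case.

## References

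1. Hamacher, H.W., Pedersen, C.R., Ruzika, S.: Multiple objective minimum cost flow problems: a review. Eur. J. Oper. Res. **176**, 1404–1422 (2007)
2. Nemesch, L., Ruzika, S., Thielen, C., Wittmann, A.: A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544 (2025)
3. Bökler, F., Mutzel, P.: Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems. In: Algorithms – ESA 2015. Lecture Notes in Computer Science, vol. 9294, pp. 288–299. Springer, Berlin (2015)
4. Ehrgott, M., Puerto, J., Rodríguez-Chía, A.M.: Primal-dual simplex method for multiobjective linear programming. J. Optim. Theory Appl. **134**, 483–497 (2007)
5. Ford, L.R., Fulkerson, D.R.: Flows in Networks. Princeton University Press, Princeton (1962)
6. Zadeh, N.: A bad network problem for the simplex method and other minimum cost flow algorithms. Math. Program. **5**, 255–266 (1973)
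7. Carstensen, P.J.: Complexity of some parametric integer and network programming problems. Math. Program. **26**, 64–75 (1983)
8. Ruhe, G.: Complexity results for multicriterial and parametric network flows using a pathological graph of Zadeh. Z. Oper. Res. **32**, 9–27 (1988)
9. Disser, Y., Skutella, M.: The simplex algorithm is NP-mighty. ACM Trans. Algorithms **15**, Article 5 (2019)
10. Brunsch, T., Cornelissen, K., Manthey, B., Röglin, H., Rösner, C.: Smoothed analysis of the successive shortest path algorithm. SIAM J. Comput. **44**, 1798–1819 (2015)
11. Onn, S., Rothblum, U.G.: Convex combinatorial optimization. Discrete Comput. Geom. **32**, 549–566 (2004)
12. Amenta, N., Ziegler, G.M.: Deformed products and maximal shadows of polytopes. Contemp. Math. **223**, 57–90 (1999)
13. Edmonds, J., Karp, R.M.: Theoretical improvements in algorithmic efficiency for network flow problems. J. ACM **19**, 248–264 (1972)
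14. Ahuja, R.K., Magnanti, T.L., Orlin, J.B.: Network Flows: Theory, Algorithms, and Applications. Prentice-Hall, Englewood Cliffs (1993)
15. Gusfield, D.: Sensitivity analysis for combinatorial optimization. Ph.D. thesis, University of California, Berkeley (1980)
16. Hrubeš, P., Yehudayoff, A.: Shadows of Newton polytopes. Israel J. Math. **256**, 311–343 (2023)
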